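\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}
\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}\newcommand{\bV}{\mathbf V}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bn}{\mathbf n}\newcommand{\by}{\mathbf y}
\newcommand{\gS}{\boldsymbol\Sigma}
\newcommand{\um}{\underline m}\newcommand{\cC}{\mathcal C}\newcommand{\cF}{\mathcal F}
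\newcommand{\rE}{\mathrm E}\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\supp}{supp}
\newcommand{\eprf}{\hspace*{\fill}$\blacksquare$}

\begin{document}

\begin{center}
{\bf\Large A short proof of the CLT for large dimensional general Fisher matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}

Many two-sample procedures of multivariate analysis are based on the eigenvalues of a Fisher matrix. For arbitrary population covariance matrices, and a dimension proportional to the sample sizes, Zheng, Bai and Yao obtained a central limit theorem for linear statistics of these eigenvalues by combining two earlier central limit theorems for random matrices. This paper gives a direct proof under the same fourth moment conditions. Starting from a deterministic matrix, we insert the observations of both samples one at a time and follow a log-determinant. One Taylor expansion yields the centering, the Gaussian fluctuation and the asymptotic mean, and a $2\times2$ differential equation yields the covariance. The proof quotes no limit theorem for random matrices, leaves the data untruncated, and needs no tightness argument.

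\section{Introduction}

To compare the covariance matrices $\gS_1$ and $\gS_2$ of two $p$-dimensional populations, one forms the sample covariance matrices $\bB_1$ and $\bB_2$ of two independent samples, of sizes $\bn=(n_1,n_2)$, and then the {\em Fisher matrix}
\[
\bF=\bB_1\bB_2^{-1}.
\]
The likelihood ratio statistic for the hypothesis $\gS_1=\gS_2$ is a {\em linear spectral statistic} (LSS) of $\bF$, that is, a sum $\sum_i f(\lambda_i)$ over its eigenvalues. So are several classical criteria in the analysis of variance and in regression \cite{Anderson}. When $p$ is comparable to the sample sizes, the classical approximations to their distributions break down, and a central limit theorem (CLT) adapted to this regime is needed \cite{BJYZ}.

For one sample covariance matrix, such a CLT is due to Bai and Silverstein \cite{BS04}, and Pan and Zhou \cite{PZ} extended it to general fourth moments. Zheng \cite{Zheng} treated Fisher matrices with $\gS_1=\gS_2$. The general case is Theorem 3.1 of Zheng, Bai and Yao \cite{ZBY}. They condition on the second sample, apply the CLT of \cite{BS04}, and handle the resulting random centering by a second CLT, proved for this purpose in \cite{ZBY13}. Each of these two CLTs has a long proof. It consists of a truncation, a martingale decomposition, the evaluation of products of conditional expectations of resolvents, a tightness estimate on a contour, and a separate expansion for the mean. The later treatment of one sample by Najim and Yao \cite{NY} reaches non-analytic test functions, and builds on the same scheme.

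The contribution of this paper is a short proof of the theorem of \cite{ZBY} that uses neither CLT. The eigenvalues of $\bF$ are the zeros of $\det(\bB_1-z\bB_2)$, and this matrix is a sum of $n_1+n_2$ independent rank-one terms $c\,\br\br^*$. We start from a deterministic matrix in which each term is replaced by $b\bV$, where $\bV=\rE\br\br^*$ and $b$ is a suitable scalar. We then restore the random terms one by one. If $\bR$ is the inverse of the current matrix without the term being exchanged, one exchange changes the log-determinant by
\[
\log(1+c\,\br^*\bR\br)-\log\det(\bI+b\bV\bR)
\approx \text{constant}+b\,\xi-\tfrac12b^2\xi^2+\tfrac12b^2\tr(\bV\bR)^2,
\]
where $\xi=\br^*\bR\br-\tr\bV\bR$. The choice of $b$ makes the fluctuation of $\tr\bV\bR$ cancel between the two logarithms. The constants add up to the centering, the terms $b\xi$ to a martingale, and the quadratic terms to the asymptotic mean. Since $\bR$ depends only on the observations already inserted, no conditional expectation of a resolvent ever has to be evaluated.

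Several ingredients have a history. Adding rank-one terms one at a time and following characteristics goes back to Mar\v cenko and Pastur \cite{MP}. Rank-one updates with a compensating shift are the basis of the barrier method \cite{BSS,CT}, and the sequential expansion of a log-determinant is Girko's \cite{Girko}. In continuous time, characteristics have been used for local laws and CLTs, also with two resolvents; see \cite{HL,SW,CES,MM}. The closest construction we know is that of Ma, Yu and Zhou \cite{MYZ}. Adapting a method of Henheik and Knowles, they interpolate between a deterministic equivalent and a sample resolvent while resampling whole observations, in order to prove a local law. The form of our centering term and of our variance, the logarithm of a determinant, is familiar from Hachem, Loubaton and Najim \cite{HLN}. We pass to test functions by the Helffer--Sj\"ostrand formula as in \cite{NY}, and exclude outliers by the device of Haagerup and Thorbj\o rnsen \cite{HT}.

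Section~\ref{sec:lsd} gives the assumptions and constructs the limiting distribution. Section~\ref{sec:clt} states the CLT. Section~\ref{sec:par} converts its hypotheses and parameters to the form used in \cite{ZBY}, and Section~\ref{sec:end} concludes. All proofs are in Appendix~\ref{sec:proofs}. References to \cite{ZBY} are to the arXiv version.

\section{Limiting spectral distribution of general Fisher matrices}\label{sec:lsd}

The observations are $\gS_1^{1/2}\bX_k$, $k\le n_1$, and $\gS_2^{1/2}\bY_k$, $k\le n_2$, where $\bX_k=(X_{jk})_{j\le p}$ and $\bY_k=(Y_{jk})_{j\le p}$. Put
\[
\bS_1=\frac1{n_1}\sum_k\bX_k\bX_k^*,\qquad \bS_2=\frac1{n_2}\sum_k\bY_k\bY_k^*,\qquad
\bA=\gS_2^{-1/2}\gS_1^{1/2},\qquad \bT=\bA\bA^*.
\]
The matrix $\bA$, written $\bT_p^{1/2}$ in \cite{ZBY}, may be singular. The eigenvalues $\lambda_1,\dots,\lambda_p$ of $\bF$ are the zeros of $\det(\bA\bS_1\bA^*-z\bS_2)$. They may be defined arbitrarily when $\bS_2$ is singular, an event whose probability tends to zero.

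\begin{description}
\item[Assumption {[A]}] The variables $X_{jk}$, $Y_{jk}$ are independent, with mean $0$ and variance $1$. Their laws may depend on $j$, $k$ and $\bn$.
\item[Assumption {[B]}] Either the model is real (the variables and $\bA$) and $\kappa=2$, or it is complex with $\rE X_{jk}^2=o(1)$, $\rE Y_{jk}^2=o(1)$ and $\kappa=1$. Moreover $\rE|X_{jk}|^4=1+\kappa+\beta_x+o(1)$ and $\rE|Y_{jk}|^4=1+\kappa+\beta_y+o(1)$. All these errors are uniform in $j,k$. For each $\eta>0$,
\[
\frac1{n_1p}\sum_{j,k}\rE|X_{jk}|^4I_{\{|X_{jk}|\ge\eta\sqrt{n_1}\}}
+\frac1{n_2p}\sum_{j,k}\rE|Y_{jk}|^4I_{\{|Y_{jk}|\ge\eta\sqrt{n_2}\}}\to0.
\]
\item[Assumption {[C]}] As $p\to\infty$, $\by_\bn=(p/n_1,p/n_2)\to\by=(y_1,y_2)\in(0,\infty)\times(0,1)$.
\item[Assumption {[D]}] The matrices $\bA$ are deterministic and bounded in norm, and the empirical spectral distribution $H_p$ of $\bT$ converges weakly to $H$.
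\end{description}

For $t\ge0$ and nonreal $w$, let
\begin{equation}\label{eq:qu}
q_t=\frac{w}{t+w},\qquad u_1=1-y_1\int(1-q_t)\,dH(t),\qquad u_2=1-y_2\int q_t\,dH(t).
\end{equation}
Let $\Gamma_z$ be the closed convex cone generated by $1$ and $-z$.

\begin{thm}\label{thm:lsd}
Let $y_1>0$ and $0\le y_2<1$, and let $H$ be a probability measure on a fixed interval $[0,\tau]$.
\begin{enumerate}
\item[(i)] For nonreal $z$, the equation
\begin{equation}\label{eq:main}
w\,u_1=-z\,u_2
\end{equation}
has exactly one solution $w=m_0(z)$ with $\Im w\,\Im z<0$. It is analytic in $z$ and continuous in $(\by,H)$. At this solution, $u_1\in\Gamma_z$ and $-zu_2\in-(1-y_2)z+\Gamma_z$.
\item[(ii)] At $w=m_0(z)$, the function $-q_t/z$ is the Stieltjes transform $\int(\lambda-z)^{-1}dU^t(\lambda)$ of a probability measure $U^t$. The support of $U_\by=\int U^t\,dH(t)$ is bounded, uniformly in $H$ and locally uniformly in $\by$.
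\end{enumerate}
\end{thm}

From now on $q_t$, $u_1$ and $u_2$ are evaluated at $w=m_0(z)$. The Stieltjes transform of $U_\by$ and its companion are
\begin{equation}\label{eq:um}
m=-\frac1z\int q_t\,dH,\qquad \um=-\frac{1-y_1}{z}+y_1m=-\frac{u_1}{z}=\frac{u_2}{m_0}.
\end{equation}
With $h^2=y_1+y_2-y_1y_2$ we have $y_2u_1+y_1u_2=h^2$. For $y_2>0$, equation \eqref{eq:main} therefore reads
\begin{equation}\label{eq:zby}
y_2z=y_1m_0-h^2m_0/u_2 .
\end{equation}
This is the equation that characterizes the limiting spectral distribution in \cite[Theorem 2.1]{ZBY}, so $m_0$, $\um$ and $U_\by$ have the same meaning here as there. We write $U_{\by_\bn}$ for the measure built from $(\by_\bn,H_p)$, and $K$ for the closure of $(\supp U_\by)\setminus\{0\}$.

\section{CLT for LSS of general Fisher matrices}\label{sec:clt}

The centered statistic is
\[
W_\bn(f)=\sum_{i=1}^pf(\lambda_i)-p\int f\,dU_{\by_\bn}.
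\]
Throughout, {\em a prime marks evaluation at a second point $z'$}; derivatives are written $\partial_z$. Define
\begin{equation}\label{eq:D}
\begin{split}
D(z,z')={}&\Big(1-y_1\int(1-q_t)(1-q_t')\,dH\Big)\Big(1-y_2\int q_tq_t'\,dH\Big)\\
&-y_1y_2\int q_t(1-q_t')\,dH\int(1-q_t)q_t'\,dH .
\end{split}
\end{equation}
The fourth moments enter through diagonal entries. For $p\times p$ matrices let $\langle\bP,\bQ\rangle=p^{-1}\sum_iP_{ii}Q_{ii}$, and for nonreal $z,z'$ put
\begin{equation}\label{eq:g}
\bQ_1=\bA^*(\bT+m_0\bI)^{-1}\bA,\qquad \bQ_2=m_0(\bT+m_0\bI)^{-1},\qquad
g_a(z,z')=\lim_{p\to\infty}\langle\bQ_a,\bQ_a'\rangle .
\end{equation}
The existence of these limits follows from the corresponding hypotheses of \cite{ZBY}; see Proposition~\ref{prop}.

\begin{thm}\label{thm:clt}
Let Assumptions [A]--[D] hold. Suppose that $g_1$ exists if $\beta_x\ne0$ and that $g_2$ exists if $\beta_y\ne0$, and put $g=\beta_xy_1g_1+\beta_yy_2g_2$.
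\begin{enumerate}
\item[(i)] Let $f_1,\dots,f_d\in C^\infty(\R)$ be analytic in a neighbourhood of $K$. Then $(W_\bn(f_j))_{j\le d}$ converges weakly to a Gaussian vector $(X_{f_j})_{j\le d}$ with
\begin{align}
\rE X_f={}&\frac{\kappa-1}{4\pi i}\oint_\cC f(z)\,d\log D(z,z)-\frac1{4\pi i}\oint_\cC f(z)\,dg(z,z),\label{eq:mean}\\
\mathrm{Cov}(X_{f_i},X_{f_j})={}&-\frac{\kappa}{4\pi^2}\oint_{\cC_1}\oint_{\cC_2}
\frac{f_i(z)f_j(z')}{(m_0(z)-m_0(z'))^2}\,dm_0(z)\,dm_0(z')\nonumber\\
&-\frac1{4\pi^2}\oint_{\cC_1}\oint_{\cC_2}f_i(z)f_j(z')\,\partial_z\partial_{z'}g(z,z')\,dz\,dz'.\label{eq:cov}
\end{align}
The contours surround $K$ in the positive direction, the test functions are analytic on and inside them, and $\cC_1$, $\cC_2$ are disjoint.
\item[(ii)] Let $K^*$ be a compact set containing $\supp U_{\by_\bn}$ for all large $p$. With probability tending to one, all $\lambda_i$ lie in any given neighbourhood of $K^*$. If $0$ is an isolated point of $K^*$, then with probability tending to one the eigenvalues near $0$ are equal to $0$, and their number is $pU_{\by_\bn}(\{0\})$.
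\end{enumerate}
\end{thm}

The functions $m_0$, $D$ and $g$ continue analytically across $\R\setminus K$ by Lemma~\ref{lem:id}. For complex-valued test functions the covariance is understood as bilinear.

\begin{rem}\rm
In \cite{ZBY} the test functions are given only on an open set $\mathcal D$ containing an interval $[c_1,c_2]\supset K$. Assumption [D] allows spikes, which can put eigenvalues and part of $U_{\by_\bn}$ outside $\mathcal D$. One must therefore either define $f$ there, which is the situation of (i), or assume that the supports of $U_{\by_\bn}$, apart from an atom at $0$, stay in a compact subset of $\mathcal D$. In the second case, multiply $f$ by a smooth cutoff and apply (i). By (ii), the statistic is unchanged with probability tending to one. If $0\notin\mathcal D$, the zero eigenvalues and the atom are left out, as in \cite[(3.3)]{ZBY}.
\end{rem}

\begin{rem}\rm
The centering has to be computed from $H_p$, as in \cite{BS04,ZBY13}, although the notation of \cite{ZBY} does not show this. With $H$ in its place, the example $\bT=(1+p^{-1/2})\bI$, $f(x)=x$ has a bias of order $\sqrt p$.
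\end{rem}

\section{Evaluation of the asymptotic parameters}\label{sec:par}

If $\bT$ is diagonal, then $g_2=\int q_tq_t'\,dH$, which gives the $\beta_y$ terms of \cite[Proposition 3.1]{ZBY}. If $\bA^*\bA$ is diagonal, then $g_1=\int(1-q_t)(1-q_t')\,dH$.

In general, \cite{ZBY} expresses the fourth moment terms through four limits involving random matrices. Let $\bS_{a,j}$ be $\bS_a$ without its $j$th term, and put
\[
\bN_j=(\bA\bS_{1,j}\bA^*-z\bS_2)^{-1},\qquad \bZ=(\um\bT+\bS_2)^{-1},\qquad \bZ_j=(\um\bT+\bS_{2,j})^{-1}.
\]
So that expectations exist, an inverse is read as $0$ when the matrix $\bS_2$ or $\bS_{2,j}$ in it has an eigenvalue below the constant $c_0$ of Lemma~\ref{lem:min}. In our notation the limits (3.4)--(3.7) of \cite{ZBY} are
\begin{align*}
h_{m1}&=\lim\rE\langle\bA^*\bN_1\bA,\ \bA^*\bN_1\bS_2\bZ\bA\rangle,&
h_{v1}&=\lim\frac1{n_1}\sum_j\langle\rE_j\bA^*\bN_j\bA,\ \rE_j\bA^*\bN_j'\bA\rangle,\\
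h_M&=-\frac1{\um}\lim\rE\langle\bZ,\ \bZ\bT(\bT+m_0\bI)^{-1}\rangle,&
h_V&=\lim\frac1{n_2}\sum_j\langle\rE_j\bZ_j,\ \rE_j\bZ_j'\rangle .
\end{align*}
The limits on the right are in probability. In them, $\rE_j$ conditions on the first $j$ observations of the sample concerned, and for $h_{v1}$ also on $\bS_2$. Our $h_M$ and $h_V$ are the values $h_M(-1/\um)$ and $h(-1/\um,-1/\um')$ of \cite{ZBY}. Finally let
\[
D_2=1-y_2\int q_t^2\,dH,\qquad D_1=\frac{h^2}{y_2}-\frac{y_1}{y_2}\,\frac{u_2^2}{D_2}.
\]

\begin{prop}\label{prop}
Under Assumptions [A]--[D], $D(z,z)=D_1D_2$. If $h_{v1}$ exists, so do $g_1$ and $h_{m1}$, and
\[
g_1(z,z')=zz'\,\um\,\um'\,h_{v1},\qquad \frac12\frac d{dz}g_1(z,z)=\frac{z^2\um^3h_{m1}}{D_1}.
\]
If $h_V$ exists, so do $g_2$ and $h_M$, and
\[
g_2(z,z')=\um\,m_0\,\um'm_0'\,h_V,\qquad \frac12\frac d{dz}g_2(z,z)=\partial_z\um\;\frac{\um^3m_0^3h_M}{D_2}.
\]
\end{prop}

\begin{rem}\rm
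Substitution in \eqref{eq:mean}--\eqref{eq:cov} gives formulas (3.8)--(3.9) of \cite{ZBY} term by term, once three slips there are corrected.
\begin{enumerate}
\item[(a)] The test functions are missing from the four integrals carrying $\beta_x$ or $\beta_y$.
\item[(b)] In their (3.4), the matrix $\bA^*\bS_2^{-1}\bA$ should be $\bS_2^{-1/2}\bA\bA^*\bS_2^{-1/2}$. We have used the latter in $h_{m1}$.
\item[(c)] The last term of their (3.8) needs a minus sign, which agrees with their own Proposition 3.1. For instance, when $\bT=\bI$ and $f(x)=x$, formula \eqref{eq:mean} gives $(\kappa-1)y_2/(1-y_2)^2+\beta_yy_2/(1-y_2)$.
\end{enumerate}
\end{rem}

\section{Concluding remarks}\label{sec:end}

The two samples enter our proof as two stretches of one martingale, and the same trace $\tr(\bV\bR\bV\bR')$ governs both the mean and the covariance. This explains why the two logarithms in the mean formula of \cite{ZBY} combine into $\log D(z,z)$. Analyticity of the test functions serves only to write the parameters as contour integrals: for smooth functions, Step 4 below gives a Gaussian limit with parameters \eqref{eq:area}. We have not tried to minimize the number of derivatives required, or to obtain a rate of convergence.

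\appendix
\section{Appendix: Proofs}\label{sec:proofs}

Besides standard analysis and the inequalities of Doob and Burkholder, we use the martingale CLT \cite[Corollary 3.1 and the remarks after it]{HH} in the following form. If real martingale differences $\zeta_k$ in a triangular array satisfy $\sum_k\rE(\zeta_k^2\mid\cF_{k-1})\to v$ in probability for a constant $v\ge0$, and $\sum_k\rE\zeta_k^2I_{\{|\zeta_k|>\eta\}}\to0$ for each $\eta>0$, then $\sum_k\zeta_k\Rightarrow N(0,v)$.

\subsection{Proof of Theorem \ref{thm:lsd}}

By conjugation we may assume that $\zeta=-z$ has argument $\theta\in(0,\pi)$, so that $\Gamma=\Gamma_z=\{0\le\arg w\le\theta\}$. If $H=\delta_0$, then $w=(1-y_2)\zeta$ and (i) is clear. Otherwise, for $\Im w>0$, the number $x=\int t(t+w)^{-1}dH$ has $\Im x<0$. Hence $\Im u_1>0$, and $u_1/u_2=(1-y_1x)/(1-y_2+y_2x)$ lies in the upper half-plane, because this M\"obius map has determinant $-h^2<0$. A solution with $\Im w>0$ thus satisfies $\arg w+\arg(u_1/u_2)=\theta$, and lies in the interior of $\Gamma$.

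Equation \eqref{eq:main} can be written as
\[
w=\Psi(w):=(1-y_2)\zeta+\int\frac{t\,(y_1w+y_2\zeta)}{t+w}\,dH(t).
\]
For nonzero $w\in\Gamma$, both $tw/(t+w)$ and $t\zeta/(t+w)$ lie in $\Gamma$. They are bounded, since $|t+w|\ge(t+|w|)\cos(\theta/2)$. So $\Psi$ maps the closed convex set $(1-y_2)\zeta+\Gamma$ into a bounded part of itself, and has a fixed point by Brouwer's theorem. It also maps the interior of $\Gamma$, which is conformally a disc, into itself and not onto itself. By Schwarz's lemma the fixed point is unique and $|\partial_w\Psi|<1$ there. The implicit function theorem gives analyticity, and compactness and uniqueness give continuity in $(\by,H)$.

Next, $\zeta u_2=(1-y_2)\zeta+y_2\zeta x\in(1-y_2)\zeta+\Gamma$. Hence $u_1=\zeta u_2/w$ has argument in $(-\theta,\theta)$, and therefore in $[0,\theta)$. This proves (i), and also shows that $\Im\um\,\Im z>0$.

The argument of $q_t/\zeta$ lies in $[-\theta,0]$. Also $q_t\to1$ as $z\to\infty$ along the imaginary axis, because $|w|\ge(1-y_2)|\Im z|$. By Nevanlinna's representation, $-q_t/z$ is the Stieltjes transform of a probability measure $U^t$, which is weakly continuous in $t$.

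Finally, in the variable $v=1/w$, equation \eqref{eq:main} reads $-1/z=vu_2/u_1=(1-y_2)v+O(v^2)$. The right side is analytic near $0$ and real for real $v$, with uniform bounds. It thus has an inverse on a fixed disc, which preserves the real axis and both half-planes. By uniqueness this inverse is $1/m_0$. So $m$ is analytic and real at all real $z$ outside a fixed interval, which proves (ii). \eprf

\subsection{Some useful identities and estimates}

\begin{lem}\label{lem:id}
The functions $m_0$, $u_2$, $D$ and (when it exists) $g_a$ continue analytically to $\C\setminus K$ in each variable. There $D$ has no zeros, and
\begin{equation}\label{eq:id}
(m_0-m_0')\,D(z,z')=-(z-z')\,u_2u_2'.
\end{equation}
Moreover $D(z,z)$ is analytic at infinity, with value $1-y_2$.
\end{lem}

\noindent{\bf Proof.} The measure $U^t$ is carried by $K\cup\{0\}$ for $H$-almost all $t$, hence by continuity for all $t\in\supp H$. For these $t$, the function $q_t=\int z(z-\lambda)^{-1}dU^t(\lambda)$ is analytic off $K$, is bounded by $1+|z|/\mathrm{dist}(z,K)$, and equals $1$ at infinity. This continues $u_2$, $D$ and $m_0=-zu_2+y_1\int tq_t\,dH$.

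The matrices $\bI-\bQ_1$ and $\bQ_2$ are obtained by applying $t\mapsto q_t$ to $\bA^*\bA$ and to $\bT$. Move each eigenvalue of these two matrices to a nearest point of $\supp H$. For nonreal $z$ this changes $\bQ_a$ by $o(p)$ in trace norm, so $g_a$ is unchanged. The bound on $q_t$ and Vitali's theorem now continue $g_a$.

Expanding \eqref{eq:D} gives
\begin{equation}\label{eq:D2}
y_2D=h^2\Big(1-y_2\int q_tq_t'\,dH\Big)-y_1u_2u_2'.
\end{equation}
From $m_0q_t'-m_0'q_t=(m_0-m_0')q_tq_t'$ we get $m_0u_2'-m_0'u_2=(m_0-m_0')(1-y_2\int q_tq_t'\,dH)$. Subtracting \eqref{eq:zby} at $z$ and $z'$ then gives \eqref{eq:id}; the case $y_2=0$ follows by continuity. By \eqref{eq:um},
\[
\Im\um=-\frac{\Im m_0}{|m_0|^2}\Big(1-y_2\int|q_t|^2dH\Big).
\]
Hence $y_2\int|q_t|^2dH<1$ for nonreal $z$, and $|1-u_2|\le\sqrt{y_2}<1$ on $\C\setminus K$. By \eqref{eq:id}, the product of $D$ and the analytic function $(m_0-m_0')/(z-z')$ never vanishes. \eprf

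\medskip
We list all $N=n_1+n_2$ observations in two blocks, the second sample first:
\[
\br_k=n_2^{-1/2}\bY_k\quad(k\le n_2),\qquad \br_{n_2+k}=n_1^{-1/2}\bA\bX_k\quad(k\le n_1).
\]
Let $a(k)\in\{1,2\}$ be the sample of $\br_k$. Put $\bA_1=\bA$, $\bA_2=\bI$, $\bT_a=\bA_a\bA_a^*$, $\bV_a=\bT_a/n_a$ and $(\beta_1,\beta_2)=(\beta_x,\beta_y)$. In a formula about the $k$th observation, $a$ means $a(k)$ and this subscript is usually omitted; thus $\bV=\rE\br_k\br_k^*$. Let $\cF_k$ be generated by the first $k$ observations in the list, let $\rE_k=\rE(\cdot\mid\cF_k)$, and put
\[
\xi_k(\bP)=\br_k^*\bP\br_k-\tr\bV\bP .
\]

\begin{lem}\label{lem:quad}
Let $\bP_k$ and $\tilde\bP_k$ be $\cF_{k-1}$-measurable matrices.
\begin{enumerate}
\item[(a)] $\rE_{k-1}\xi_k(\bP_k)=0$ and $\rE_{k-1}|\xi_k(\bP_k)|^2\le Cp^{-2}\tr\bP_k\bP_k^*$.
\item[(b)] If the matrices are uniformly bounded in norm, and symmetric when $\kappa=2$, then uniformly in $k$,
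\[
\rE_{k-1}\xi_k(\bP_k)\xi_k(\tilde\bP_k)=\kappa\tr\bV\bP_k\bV\tilde\bP_k
+\frac{\beta_ap}{n_a^2}\langle\bA_a^*\bP_k\bA_a,\bA_a^*\tilde\bP_k\bA_a\rangle+o(p^{-1}).
\]
\item[(c)] If the $\bP_k$ are uniformly bounded in norm, then $\sum_k\rE\min(|\xi_k(\bP_k)|^2,|\xi_k(\bP_k)|^4)\to0$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.} Condition on $\cF_{k-1}$. Let $x$ be the standardized observation, and let $P=\bA_a^*\bP_k\bA_a$ and $\tilde P=\bA_a^*\tilde\bP_k\bA_a$. Parts (a) and (b) follow from the expansion
\[
\rE(x^*Px-\tr P)(x^*\tilde Px-\tr\tilde P)=\sum_i(\rE|x_i|^4-1)P_{ii}\tilde P_{ii}
+\sum_{i\ne j}P_{ij}\big(\tilde P_{ji}+\rE\bar x_i^2\,\rE x_j^2\,\tilde P_{ij}\big).
\]
For (c), let $\eta=\eta_p\to0$ so slowly that the Lindeberg condition in [B] still holds. Put $v_i=|x_i|^2I_{\{|x_i|\ge\eta\sqrt{n_a}\}}$, and write $\xi_k(\bP_k)=\xi_k^{(1)}+\xi_k^{(2)}$ with $\xi_k^{(2)}=n_a^{-1}\sum_iP_{ii}(v_i-\rE v_i)$. Then $\sum_k\rE|\xi_k^{(2)}|^2\to0$.

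The diagonal part of $n_a\xi_k^{(1)}$ is a sum of $p$ independent centered terms with bounded variances and size at most $C\eta^2p$. Its fourth moment is thus at most $C(p^2+\eta^4p^3)$. For the off-diagonal part, two applications of Burkholder's inequality give
\[
\Big\|\sum_jx_j\sum_{i<j}\bar x_iP_{ij}\Big\|_{L^4}^2\le C\sum_j\Big\|\sum_{i<j}\bar x_iP_{ij}\Big\|_{L^4}^2\le C\sum_{i,j}|P_{ij}|^2\le Cp,
\]
and likewise for $i>j$. Hence $\sum_k\rE|\xi_k^{(1)}|^4\le C(p^{-1}+\eta^4)\to0$. The minimum in (c) is at most $16|\xi_k^{(1)}|^4+4|\xi_k^{(2)}|^2$. \eprf

\begin{lem}\label{lem:min}
Let $k_0=\lceil(1+y_2)n_2/2\rceil$. There is $c_0>0$ such that, for any deterministic sets $\mathcal I\subset\{1,\dots,n_2\}$ with at least $k_0$ elements, $n_2^{-1}\sum_{k\in\mathcal I}\bY_k\bY_k^*\ge c_0\bI$ with probability tending to one.
\end{lem}

For identically distributed entries this is contained in the Bai--Yin theorem \cite{BY}. Under Assumption [B] it follows from the one-sample case of the argument below, which does not need the lemma; see Section~\ref{sec:min}.

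\subsection{Proof of Theorem \ref{thm:clt}}\label{sec:main}

\subsubsection{Inserting the observations}

For nonreal $z$ let $s=\sqrt{-z}$ with $\Re s>0$. With $u_a$ computed from $(\by_\bn,H_p)$, put
\[
c_1=1/s,\qquad c_2=s,\qquad b_a=c_au_a,
\]
and define
\[
\bM_k=\sum_{j\le k}c_{a(j)}\br_j\br_j^*+\sum_{j>k}b_{a(j)}\bV_{a(j)},\qquad
\bM_k^\circ=\bM_k-c\,\br_k\br_k^*=\bM_{k-1}-b\bV .
\]
Thus $\bM_0=b_1\bT+b_2\bI$ is deterministic and $\bM_N=s^{-1}(\bA\bS_1\bA^*-z\bS_2)$. Let $\bG_k=\bM_k^{-1}$ and $\bR_k=(\bM_k^\circ)^{-1}$. By \eqref{eq:main}, $b_2/b_1$ is the solution $w$ for $(\by_\bn,H_p)$. So \eqref{eq:qu} gives $b_a\tr\bV_a\bG_0=1-u_a$, that is,
\begin{equation}\label{eq:b}
1/b_a=1/c_a+\tr\bV_a\bG_0 .
\end{equation}

Put $\rho=|z|+|\Im z|^{-1}\ge2$. The letter $C$ denotes constants independent of $z$, $k$ and $\bn$, and $\Re\bM=(\bM+\bM^*)/2$. Both $\Re s$ and $\Re(1/s)$ are at least $\rho^{-C}$. By Theorem~\ref{thm:lsd}(i), $\Re b_1\ge0$ and $\Re b_2\ge(1-p/n_2)\Re s$. So every summand of $\bM_k$ has a nonnegative real part.

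Let $\Omega\in\cF_{k_0}$ be the event $\sum_{j\le k_0}\br_j\br_j^*\ge c_0\bI$, whose probability tends to one. Then
\begin{equation}\label{eq:lower}
\Re\bM_k^\circ\ge\rho^{-C}\bI,\qquad \|\bR_k\|+\|\bG_{k-1}\|+\|\bG_k\|\le\rho^C .
\end{equation}
For $k\le k_0$ this holds everywhere, because $\bM_k^\circ$ contains the term $(1-k/n_2)b_2\bI$. For $k>k_0$ it holds on $\Omega$. Off $\Omega$, we redefine $\bR_k=0$ for $k>k_0$. Then $\bR_k$ is $\cF_{k-1}$-measurable, and everywhere it is bounded with $\Re\bR_k\ge0$. Identities involving $\bM_k$ or $\bG_k$ are used only on $\Omega$.

We write $O(x)$ for a quantity bounded on $\Omega$ by $\rho^Cx$, in operator norm for matrices. We write $O_r(x)$ for a quantity whose $L^r(\Omega)$ norm is at most $\rho^Cx$. Put
\[
\xi_k=\xi_k(\bR_k),\qquad \eps_k=\tr\bV(\bR_k-\bG_0),
\]
and, using \eqref{eq:b},
\[
\frac1{\hat b_k}=\frac1c+\tr\bV\bR_k=\frac1b+\eps_k,\qquad
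\frac1{\tilde b_k}=\frac1c+\br_k^*\bR_k\br_k=\frac1b+\eps_k+\xi_k .
\]
The real parts of $1/b$, $1/\hat b_k$ and $1/\tilde b_k$ are at least $\Re(1/c)\ge\rho^{-C}$. So $b$, $\hat b_k$ and $\tilde b_k$ are bounded by $\rho^C$. The Sherman--Morrison formula and the resolvent identity give
\begin{equation}\label{eq:SM}
\bG_k=\bR_k-\tilde b_k\bR_k\br_k\br_k^*\bR_k,\qquad \bG_{k-1}=\bR_k-b\bR_k\bV\bR_k+O(p^{-2}).
\end{equation}
Consequently, with $\|\cdot\|_1$ the trace norm,
\begin{equation}\label{eq:step}
\tr\bP(\bG_k-\bG_{k-1})=-\tilde b_k\,\xi_k(\bR_k\bP\bR_k)+(b-\tilde b_k)\tr\bV\bR_k\bP\bR_k+O(p^{-2}\|\bP\|_1).
\end{equation}

\subsubsection{Deriving the CLT}

\noindent{\bf Step 1. The resolvent stays close to its initial value.} We show that
\begin{equation}\label{eq:eps}
\eps_k=O_2(p^{-1}),\qquad\text{and hence}\qquad b-\tilde b_k=b\tilde b_k(\eps_k+\xi_k)=O_2(p^{-1/2}).
\end{equation}
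Take $\bP\in\{\bT_1,\bT_2\}$. The right side of \eqref{eq:step} equals $b\hat b_k\eps_k\tr\bV\bR_k\bP\bR_k+\phi_k+O(p^{-1})$, where
\[
\phi_k=-\tilde b_k\,\xi_k(\bR_k\bP\bR_k)+(\hat b_k-\tilde b_k)\tr\bV\bR_k\bP\bR_k .
\]
Here $\hat b_k$ is $\cF_{k-1}$-measurable and $\hat b_k-\tilde b_k=\hat b_k\tilde b_k\xi_k=\hat b_k^2\xi_k-\hat b_k^2\tilde b_k\xi_k^2$. By Lemma~\ref{lem:quad}(a), both $\rE_{k-1}|\phi_k|^2$ and $|\rE_{k-1}\phi_k|$ are at most $\rho^C/p$. Doob's inequality shows that $\Xi=1+\max_{\bP,k}|\sum_{j\le k}\phi_j|$ is $O_2(1)$. Since $n_a\eps_k=\tr\bT_a(\bG_{k-1}-\bG_0)+O(1)$, summation gives
\begin{equation}\label{eq:gron}
\eps_k=\sum_{j<k,\ a(j)=a(k)}\gamma_j\eps_j+O(\Xi/p+\eps^*),\qquad \gamma_j=b\hat b_j\tr(\bV\bR_j)^2 .
\end{equation}
Here $\eps^*=0$ in the first block and $\eps^*=\max_{j\le n_2}|\eps_j|$ in the second.

To keep the constants polynomial in $\rho$ we need a good bound on $\gamma_j$. Suppose that $\ell$ observations follow the $j$th in its block. Then $\Re\bM_j^\circ\ge\ell(\Re b)\bV$. Averaging this with \eqref{eq:lower} gives $\Re\bM_j^\circ\ge\frac12(\ell+\alpha n_a)(\Re b)\bV$ for some $\alpha=\rho^{-C}$. As $\Re\bR_j=\bR_j(\Re\bM_j^\circ)\bR_j^*$,
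\[
\Re(1/\hat b_j)\ge\Re\tr\bV\bR_j\ge\tfrac12(\ell+\alpha n_a)(\Re b)\tr\bV\bR_j\bV\bR_j^*
\ge\tfrac12(\ell+\alpha n_a)(\Re b)\,|\tr(\bV\bR_j)^2| .
\]
Call $j$ {\em good} if $|\eps_j|\le\frac12\Re(1/b)$. For such $j$ we have $|\hat b_j|\le2|b|$ and $\Re(1/\hat b_j)\le2\Re b/|b|^2$, so $|\gamma_j|\le8/(\ell+\alpha n_a)$. Moreover
\[
\prod_{\ell=0}^{n_a-1}\Big(1+\frac8{\ell+\alpha n_a}\Big)\le\prod_{\ell=0}^{n_a-1}\Big(1+\frac1{\ell+\alpha n_a}\Big)^8=(1+1/\alpha)^8 .
\]
Apply the discrete Gronwall inequality to \eqref{eq:gron} in each block in turn. It gives $|\eps_k|\le\rho^{C_1}\Xi/p$ whenever all $j<k$ are good. Choose $C_2$ with $\rho^{C_1-C_2}\le\frac12\min_a\Re(1/c_a)$. If $\Xi/p\le\rho^{-C_2}$, all indices are good by induction. If $\Xi/p>\rho^{-C_2}$, the trivial bound $|\eps_k|\le\rho^C$ is already $O(\Xi/p)$. This proves \eqref{eq:eps}.

Now let $j\le k$, and let $\bu,\bv$ be $\cF_j$-measurable vectors of norm at most one. For $\bP=\bv\bu^*$ and $l>j$, the increment \eqref{eq:step} at step $l$ is
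\[
-b\,\xi_l(\bR_l\bP\bR_l)+(b-\tilde b_l)\,\br_l^*\bR_l\bP\bR_l\br_l+O(p^{-2}).
\]
The first term is a martingale difference with variance at most $\rho^Cp^{-2}$. The second is $O_1(p^{-3/2})$ by \eqref{eq:eps}. Therefore
\begin{equation}\label{eq:iso}
\bu^*(\bG_k-\bG_j)\bv=O_1(p^{-1/2}).
\end{equation}

\medskip\noindent{\bf Step 2. The conditional covariance.} Fix nonreal $z,z'$. In this step the constants may depend on both. We show that, in probability,
\begin{equation}\label{eq:var}
\sum_kbb'\tr\bV\bR_k\bV\bR_k'\to\sigma(z,z'),\qquad
\sum_kbb'\,\rE_{k-1}\xi_k\xi_k'\to\kappa\sigma(z,z')+g(z,z'),
\end{equation}
where $\sigma$ is deterministic and $e^{-\sigma}=D$.

Let $\Theta_k$ be the $2\times2$ matrix with entries $p^{-1}\tr\bT_i\bG_k\bT_j\bG_k'$, and let $\bJ_k=\bG_k-\bG_{k-1}$. The $(i,j)$ entry of $p(\Theta_k-\Theta_{k-1})$ is
\[
\tr\bT_i\bJ_k\bT_j\bG_{k-1}'+\tr\bT_i\bG_{k-1}\bT_j\bJ_k'+\tr\bT_i\bJ_k\bT_j\bJ_k'.
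\]
The first two terms are $O_2(p^{-1/2})$ by \eqref{eq:step} and \eqref{eq:eps}. By \eqref{eq:SM}, $\bJ_k=-\tilde b_k\bR_k\br_k\br_k^*\bR_k+O(p^{-1})$. So by Lemma~\ref{lem:quad}(a) and \eqref{eq:eps}, the third term is
\begin{multline*}
\tilde b_k\tilde b_k'(\br_k^*\bR_k'\bT_i\bR_k\br_k)(\br_k^*\bR_k\bT_j\bR_k'\br_k)+O_1(p^{-1})\\
=bb'\,(\tr\bT_i\bR_k\bV\bR_k')(\tr\bV\bR_k\bT_j\bR_k')+O_1(p^{-1/2}).
\end{multline*}
Let $\Lambda_a$ be the $2\times2$ matrix whose only nonzero entry is $(p/n_a)b_ab_a'$, in position $(a,a)$. Since $\bR_k=\bG_{k-1}+O(p^{-1})$, we obtain
\begin{align*}
\Theta_k-\Theta_{k-1}&=n_a^{-1}\Theta_{k-1}\Lambda_a\Theta_{k-1}+O_1(p^{-3/2}),\\
bb'\tr\bV\bR_k\bV\bR_k'&=n_a^{-1}\tr\Lambda_a\Theta_{k-1}+O(p^{-2}).
\end{align*}
Give each step the duration $1/n_a$. The first relation is then Euler's scheme, with total error $O_1(p^{-1/2})$, for
\[
\dot\Theta=\Theta\Lambda\Theta\quad\text{on }[0,2],\qquad \Theta(0)=\lim\Theta_0,
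\]
where $\Lambda=\lim\Lambda_2$ on $[0,1)$ and $\Lambda=\lim\Lambda_1$ on $[1,2]$. These limits exist by Theorem~\ref{thm:lsd}(i).

On $\Omega$, all $\Theta_k$ lie in a fixed closed ball. Modify the vector field outside this ball so that it is bounded and Lipschitz. By Gronwall's inequality the scheme converges uniformly, in probability, to the solution of the modified equation. That solution therefore stays in the ball and solves the original equation. This proves the first limit in \eqref{eq:var}, with $\sigma=\int_0^2\tr\Lambda\Theta$.

To compute $\sigma$, let $\dot\Pi=-\Lambda\Theta\Pi$ with $\Pi(0)=I$. Then $\Theta\Pi$ has derivative zero, so $\dot\Pi=-\Lambda\Theta(0)$. By Liouville's formula,
\[
e^{-\sigma}=\det\Pi(2)=\lim\det\big(I-(\Lambda_1+\Lambda_2)\Theta_0\big)
=\det\begin{pmatrix}1-y_1e_2&-y_1e_1\\-y_2m_0m_0'e_1&1-y_2m_0m_0'e_0\end{pmatrix},
\]
where $e_l=\int t^l(t+m_0)^{-1}(t+m_0')^{-1}dH$. This determinant is \eqref{eq:D}.

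The second limit in \eqref{eq:var} follows from Lemma~\ref{lem:quad}(b). Indeed, $\bR_k$ is symmetric in the real case, \eqref{eq:iso} lets us replace $\bR_k$ by $\bG_0$ in the diagonal term, and $b_a\bA_a^*\bG_0\bA_a=\bQ_a+o(1)$ in norm. Both sums in \eqref{eq:var} are analytic in $(z,z')$ and bounded by $(\rho\rho')^C$. Taking expectations and using Vitali's theorem, we see that their limits have the same two properties.

\medskip\noindent{\bf Step 3. The log-determinant.} On the convex set of matrices with positive definite real part, take the branch of $\log\det$ that is real on positive definite matrices. Logarithms of scalars are principal. Put $\Delta_k=\xi_k+\eps_k$. Taylor's formula along the segments from $\bM_k^\circ$ to $\bM_{k-1}$, and from $1/b$ to $1/\tilde b_k$, gives
\begin{align*}
\log\det\bM_{k-1}-\log\det\bM_k^\circ&=b\tr\bV\bR_k-\tfrac12b^2\tr(\bV\bR_k)^2+O(p^{-2}),\\
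\log\det\bM_k-\log\det\bM_k^\circ&=\log c+\log(1/b+\Delta_k)\\
&=\log c-\log b+b\Delta_k-\tfrac12b^2\Delta_k^2+O\big(\min(|\Delta_k|^2,|\Delta_k|^3)\big).
\end{align*}
No smallness of $\Delta_k$ is needed, since the real part is at least $\rho^{-C}$ on both segments. By \eqref{eq:b}, $b\tr\bV\bR_k=1-b/c+b\eps_k$. So the terms $b\eps_k$ cancel when we subtract the first expansion from the second. Define
\[
\Phi_\bn=\log\det\bM_0+\sum_an_a\Big(\log c_a-\log b_a-1+\frac{b_a}{c_a}\Big),\qquad L_\bn=\log\det\bM_N-\Phi_\bn .
\]
Summing over $k$ and using \eqref{eq:eps}, we get
\begin{equation}\label{eq:key}
L_\bn=\sum_kb\,\xi_k-\frac12\sum_kb^2\big(\xi_k^2-\tr(\bV\bR_k)^2\big)
+O\Big(\sum_k\min(|\xi_k|^2,|\xi_k|^3)\Big)+O_1(p^{-1/2}).
\end{equation}

Since $\sum_k\rE|\xi_k|^2\le\rho^C$, all terms after the first are $O_1(1)$. For fixed $z$, the third term tends to zero in $L^1$ by Lemma~\ref{lem:quad}(c) and the Cauchy--Schwarz inequality. The same lemma gives $\sum_kb^2(\xi_k^2-\rE_{k-1}\xi_k^2)\to0$ in $L^1$. To see this, bound the centered contribution of $\{|\xi_k|\le1\}$ in $L^2$ by orthogonality, and that of $\{|\xi_k|>1\}$ in $L^1$. With \eqref{eq:var} at $z'=z$, we conclude that
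\begin{equation}\label{eq:mu}
L_\bn-\sum_kb\,\xi_k\ \longrightarrow\ \mu(z):=-\tfrac12\big[(\kappa-1)\sigma(z,z)+g(z,z)\big]\quad\text{in }L^1(\Omega),
\end{equation}
and that the left side is $O_1(1)$.

It remains to identify $L_\bn$. By \eqref{eq:b}, the partial derivatives of $\Phi_\bn$ in $b_1$ and $b_2$ vanish. Hence, with $m_{\by_\bn}$ the Stieltjes transform of $U_{\by_\bn}$,
\[
\partial_z\Phi_\bn=\sum_an_a(1-u_a)\,\partial_z\log c_a=\frac{n_2(1-u_2)-n_1(1-u_1)}{2z}=-\frac p{2z}-p\,m_{\by_\bn}(z).
\]
Also $\partial_z\log\det\bM_N=-p/(2z)-\sum_i(\lambda_i-z)^{-1}$. Therefore
\begin{equation}\label{eq:deriv}
-\partial_zL_\bn=\sum_i\frac1{\lambda_i-z}-p\,m_{\by_\bn}(z).
\end{equation}

\medskip\noindent{\bf Step 4. Test functions.} Let $f\in C_c^\infty(\R)$ be real. Take an even cutoff $\chi$ equal to $1$ near $0$, and an integer $\nu$ larger than all the exponents $C$ above by at least two. Put
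\[
\tilde f(x+iv)=\chi(v)\sum_{j\le\nu}\frac{f^{(j)}(x)(iv)^j}{j!},\qquad
\bar\partial=\tfrac12(\partial_x+i\partial_v),\qquad \omega_f=\frac1\pi\,\partial_x\bar\partial\tilde f .
\]
Both $\bar\partial\tilde f$ and $\omega_f$ have compact support and are bounded by a constant times $|v|^\nu$. The Cauchy--Pompeiu formula reads $f(\lambda)=\pi^{-1}\int(\lambda-z)^{-1}\bar\partial\tilde f(z)\,d^2z$. By \eqref{eq:deriv} and an integration by parts in $x$, we get $W_\bn(f)=\int\omega_fL_\bn\,d^2z$ on $\Omega$. Since $|\omega_f|\rho^C$ is integrable, \eqref{eq:mu} and dominated convergence give
\[
W_\bn(f)=\sum_k\xi_k(\bP_k)+\int\omega_f\,\mu\,d^2z+o_P(1),\qquad \bP_k=\int\omega_f\,b\,\bR_k\,d^2z .
\]
The matrices $\bP_k$ are $\cF_{k-1}$-measurable and uniformly bounded. They are Hermitian, because replacing $z$ by $\bar z$ turns the integrand into its adjoint. Lemma~\ref{lem:quad}(c) gives the Lindeberg condition. The conditional variance converges by \eqref{eq:var} and dominated convergence. By the martingale CLT, $W_\bn(f)$ is asymptotically Gaussian with mean and variance
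\begin{equation}\label{eq:area}
\int\omega_f\,\mu\,d^2z,\qquad \iint\omega_f(z)\,\omega_f(z')\,(\kappa\sigma+g)(z,z')\,d^2z\,d^2z'.
\end{equation}
Linearity in $f$ gives joint convergence for several functions, real or complex.

\subsubsection{Simplifying the mean and covariance expressions}

Suppose that $f\in C_c^\infty(\R)$ is also analytic near $K$. Step 4 applies to any compactly supported extension of $f$ with the same bounds and symmetry. Take a cutoff $\psi$ on $\R$ that equals $1$ near $K$ and is supported where $f$ is analytic, and take $\chi$ of small support. Use the extension $f(z)\tilde\psi(z)+\widetilde{f(1-\psi)}(z)$, which equals $f(z)$ near $K$. If $\varphi$ is analytic off $K$, Stokes' theorem gives
\[
-\frac1\pi\int\bar\partial\tilde f\;\varphi\,d^2z=\frac1{2\pi i}\oint_\cC f\varphi\,dz .
\]
Undo the integrations by parts in \eqref{eq:area}, using Cauchy's estimates to bound the derivatives, and apply this formula in each variable. This is allowed by Lemma~\ref{lem:id}, since $e^{-\sigma}=D$. The mean becomes $(2\pi i)^{-1}\oint f\,d\mu$, which is \eqref{eq:mean}. The covariance becomes $-(4\pi^2)^{-1}\oint\oint f_i(z)f_j(z')\,\partial_z\partial_{z'}(\kappa\sigma+g)\,dz\,dz'$. By \eqref{eq:id},
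\[
\partial_z\partial_{z'}\sigma=\frac{\partial_zm_0\;\partial_{z'}m_0'}{(m_0-m_0')^2}-\frac1{(z-z')^2}.
\]
The last term integrates to zero over disjoint contours, and \eqref{eq:cov} follows. This proves (i) for compactly supported functions.

For (ii), note that $K\subset K^*$, because $U_{\by_\bn}\to U_\by$ weakly. Let $0\le\psi\le1$ be smooth, equal to $1$ near $K^*$, and compactly supported in the given neighbourhood. For $f=\psi$, the integrals in \eqref{eq:cov} and the last integral in \eqref{eq:mean} vanish, as their integrands are exact. Also $\oint d\log D(z,z)=0$, because $D(z,z)$ is analytic and nonzero off $K$, including at infinity. Hence $\sum_i(1-\psi(\lambda_i))=-W_\bn(\psi)\to0$ in probability. An eigenvalue outside the neighbourhood would contribute $1$ to this sum, so the first claim of (ii) holds.

By Theorem~\ref{thm:lsd}(ii), we can always take a large interval for $K^*$. Cutting off the test functions beyond it completes the proof of (i).

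Finally let $0$ be isolated in $K^*$, and put $\pi_0=U_{\by_\bn}(\{0\})$. Let $z\to0$ along the imaginary axis in \eqref{eq:main}, with parameters $(\by_\bn,H_p)$. Then $\int q_t\,dH_p\to\pi_0$, so $u_1$ converges and $wu_1\to0$. If $u_1\to0$, then $p\pi_0=p-n_1$. Otherwise $w\to0$ and $p\pi_0=\dim\ker\bT$. In both cases $p\pi_0$ is an integer and $\bF$ has at least $p\pi_0$ zero eigenvalues. On the other hand, take a bump function $\psi\ge0$ equal to $1$ near $0$ and to $0$ near $K^*\setminus\{0\}$. By (i), $\sum_i\psi(\lambda_i)-p\pi_0\to0$ in probability. So with probability tending to one there is no further eigenvalue near $0$. \eprf

\subsection{Proof of Lemma \ref{lem:min}}\label{sec:min}

We may assume that $\mathcal I$ has exactly $k_0$ elements. Apply Section~\ref{sec:main} with these vectors as the first sample, with $\bA=\bI$, and with $\bS_2$ replaced by $\bI$. This means that $y_2$ and $p/n_2$ are replaced by $0$, so that $u_2=1$ and $b_2=s$. There is only one block of observations, and every $\bM_k$ keeps the summand $s\bI$. Then \eqref{eq:lower} holds everywhere, and neither $\Omega$ nor Lemma~\ref{lem:min} is needed.

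There are just two other changes. In Step 2, $\Lambda_2=0$. In Step 3, the term $a=2$ is absent from $\Phi_\bn$, and its contribution $\frac p{2z}\int q_t\,dH_p$ to $\partial_z\Phi_\bn$ is supplied by $(\partial_zs)\tr\bG_0$.

Equations \eqref{eq:main} and \eqref{eq:um} now give $m=1/(1-y-yzm-z)$ with $y=p/k_0\to2y_2/(1+y_2)<1$. This quadratic equation defines the Mar\v cenko--Pastur distribution on $[(1-\sqrt y)^2,(1+\sqrt y)^2]$. The lemma follows from the first claim of part (ii) in this one-sample case. \eprf

\subsection{Proof of Proposition \ref{prop}}

Let $z$ be nonreal. Formula \eqref{eq:D2} gives $D(z,z)=D_1D_2$, and \eqref{eq:id} gives $D(z,z)=-u_2^2/\partial_zm_0$. Differentiating $\um=u_2/m_0$, we then find
\begin{equation}\label{eq:D12}
D_2=-m_0^2\,\partial_z\um/\partial_zm_0,\qquad D_1=\um^2/\partial_z\um .
\end{equation}
All these factors are nonzero, since $y_2\int|q_t|^2dH<1$.

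For uniformly bounded random matrices, write $\bP\simeq\tilde\bP$ if $p^{-1}\sum_i\rE|P_{ii}-\tilde P_{ii}|\to0$. This relation permits substitution in $\langle\cdot,\cdot\rangle$ and is preserved by conditional expectations. It holds when $\bP-\tilde\bP$ has rank at most one with probability tending to one. For locally bounded analytic families it can be differentiated in $z$, by Cauchy's formula.

On $\Omega$ we have $\bG_N=s(\bA\bS_1\bA^*-z\bS_2)^{-1}$ and $s\bG_{n_2}=\bZ+o(1)$. So \eqref{eq:iso}, started at $\bG_0$, and Lemma~\ref{lem:min} give, uniformly in $j$,
\begin{gather*}
\bA^*\bN_j\bA\simeq\frac{\bQ_1}{u_1},\qquad \bZ_j\simeq\bZ\simeq\frac{\bQ_2}{u_2},\qquad \um\,\bA^*\bZ\bA\simeq\bQ_1,\\
\bZ\bT(\bT+m_0\bI)^{-1}\simeq\frac{m_0}{u_2}\,\bT(\bT+m_0\bI)^{-2}=\frac{\partial_z\bQ_2}{\um\,\partial_zm_0}.
\end{gather*}
The matrix $\bS_2\bZ=\bI-\um\bT\bZ$ is bounded on $\Omega$ and $\cF_{n_2}$-measurable. So \eqref{eq:iso}, started at $\bG_{n_2}$, gives
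\[
\bA^*\bN_1\bS_2\bZ\bA\simeq-\frac1z\bA^*\bZ\bS_2\bZ\bA
=-\frac{\partial_z(\um\,\bA^*\bZ\bA)}{z\,\partial_z\um}\simeq-\frac{\partial_z\bQ_1}{z\,\partial_z\um}.
\]
Note that \eqref{eq:iso} was proved without assuming that $g_1$ or $g_2$ exists.

It follows that the averages defining $h_{v1}$ and $h_V$ differ by $o_P(1)$ from $\langle\bQ_1,\bQ_1'\rangle/(u_1u_1')$ and $\langle\bQ_2,\bQ_2'\rangle/(u_2u_2')$. Since $u_1=-z\um$ and $u_2=\um m_0$, this gives the existence of $g_a$ and the stated formulas for it. By Vitali's theorem it is enough to assume convergence on the contours. The same theorem gives $\langle\bQ_a,\partial_z\bQ_a\rangle\to\frac12\frac d{dz}g_a(z,z)$. Hence $h_{m1}$ and $h_M$ exist, and
\[
\frac12\frac d{dz}g_1(z,z)=z^2\um\,(\partial_z\um)\,h_{m1},\qquad
\frac12\frac d{dz}g_2(z,z)=-\um^3m_0\,(\partial_zm_0)\,h_M .
\]
By \eqref{eq:D12} these are the remaining formulas. \eprf

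\end{document}
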